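\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Standard and One-Bit Compressed Sensing with Graph-Structured Sparsity When the Graph Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
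\maketitle

\begin{abstract}
We study compressed sensing of $N$ unit-norm $s$-sparse signals in $\real^d$ that obey a weighted graph model whose graph is hidden from the observer. Each signal is measured by its own Gaussian matrix. There are no uncompressed examples, and the signals need not follow any distribution. For fixed $\gamma>0$ and $N\ge C(d/s)^{2+\gamma}\log(2d)$, we give a polynomial-time algorithm that reaches any fixed average error with a number of measurements per signal of the same order as in the known-graph theorem of Hegde, Indyk and Schmidt. It reads only the signs of the measurements, so it serves both standard and one-bit compressed sensing. Two results on the one-bit setting complement the algorithm. For unweighted graphs of maximum degree $\rho$, with $s,\rho\le\sqrt d$, we determine the sample complexity at small constant error for every $N$, up to a constant factor. With unlimited computation, $O(\rho(d/s)\log d)$ signals already make up for not knowing the graph. In contrast, if $s\le d^{1/2-\gamma}$ and $N\le(d/s)^{2-\gamma}$, algorithms that make polynomially many statistical queries need $\Omega(s\log d)$ measurements per signal, even for graphs of constant degree. The exponent $2$ is therefore optimal in this class of algorithms.
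\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse signals can be acquired with far fewer measurements than they have coordinates. In standard compressed sensing, an $s$-sparse vector $\bbeta\in\real^d$ is estimated from a matrix $\bX\in\real^{n\times d}$ and the noisy products $\by=\bX\bbeta+\be$. In one-bit compressed sensing \cite{BB08,PV13}, only the signs of these products are kept. In both settings, $n=O(s\log\frac ds)$ Gaussian measurements give constant accuracy at a constant noise level.

The supports of real signals are seldom arbitrary, and model-based compressed sensing \cite{BCDH10} turns this fact into a smaller $n$. The weighted graph model of Hegde, Indyk and Schmidt \cite{HIS15} asks that the support form a few connected pieces in a graph on the coordinates. It covers trees, blocks and clusters, and it has an efficient recovery algorithm. For a connected support in a graph of bounded degree, $O(s+\log d)$ measurements suffice. Lower bounds for this model were given by Barik, Honorio and Tawarmalani \cite{BHT17} for an observer who sees $\by$ but not $\bX$. Barik and Honorio \cite{BH18} treated an observer who sees both, and included one-bit measurements.

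In all of these results the observer is given the graph. That is reasonable for the pixels of an image, but a gene network or a pattern of dependence among sensors may be as unknown as the signals. One could hope to learn the graph from many signals. However, when each signal is measured $o(s\log\frac ds)$ times, generic sparse recovery fails. The graph seems to be needed to find the supports, and the supports to find the graph.

In this paper, we show that this circle can be broken in polynomial time, at the price of a constant factor in the number of measurements. The result holds for every weighted graph and all amplitudes. It needs an independent Gaussian matrix for each signal and about $(d/s)^{2+\gamma}\log d$ signals, and it bounds the squared error averaged over the signals. We also ask how many signals are necessary. For bounded degrees and $s\le d^{1/2-\gamma}$, the answer is roughly $d/s$ with unlimited computation, and roughly $(d/s)^2$ for statistical query algorithms. Table~\ref{tab:main} displays the simplest case.

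\begin{table}[h]
\caption{Noiseless one-bit measurements per signal for a small constant average error. Supports are connected in a graph of maximum degree at most $24/\gamma$, where $\gamma\in(0,\frac12)$ is fixed, $s\le d^{1/2-\gamma}$ and $d$ is large.}\label{tab:main}
\centering\small
\begin{tabular}{lllll}
\toprule
Graph & Number of signals & Algorithms & Measurements & Reference\\
\midrule
Known & any & all & $\Theta(s+\log d)$ & \cite{PV13,BH18}\\
Unknown & any $N$ & all & $\Theta(s+\log d+\min\{s,\frac dN\}\log d)$ & Theorem~\ref{thm:it}\\
Unknown & $\le(d/s)^{2-\gamma}$ & statistical query & $\Omega(s\log d)$ & Theorem~\ref{thm:sq}\\
Unknown & $\ge C(d/s)^{2+\gamma}\log d$ & polynomial time & $O(s+\log d)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

The closest guarantee that we know of is due to Ramesh, Murthy and Tyagi \cite{RMT21}. Their signals are random with independent entries, and each lives on one of $\ell$ unknown, pairwise disjoint supports. They recover these supports from $\tilde O((s\ell/n)^4)$ signals with $n<s$ measurements each, by clustering pairwise statistics. We recover the signals themselves, and we allow exponentially many overlapping supports chosen by an adversary. Probabilistic models of the support are fitted to data in \cite{PEE12,SB15}, without guarantees of this kind. Blind compressed sensing \cite{GE11} and self-supervised one-bit reconstruction \cite{TJ23} ask when an unknown basis or signal set is determined by measurements. Angluin, Aspnes and Reyzin \cite{AAR15} build a graph in which given sets are connected, when those sets are seen exactly.

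Several of our tools are borrowed. Correlating the signs with the columns of $\bX$ comes from \cite{PV13}, and measuring a support by a code length comes from \cite{HZM11}. Prize-collecting Steiner trees were brought to structured sparsity in \cite{HIS15}. We express the cost of a spanning tree through counts of components as in \cite{CRT05}. The main new ingredient is the rule in Section~\ref{sec:learn}. It picks few edges per vertex from noisy co-occurrence counts and still keeps most supports nearly connected.

Sections~\ref{sec:problem} and~\ref{sec:wgm} set up the problem and the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} specializes them to familiar structures. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Description}\label{sec:problem}

\subsection{Notation}
Logarithms are in base $2$, and $[d]=\{1,\dots,d\}$. The letters $C,c$ denote positive constants, which are absolute unless we say otherwise. The Euclidean norm is $\|\cdot\|$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. We write $\avg_t$ for $\frac1N\sum_{t=1}^N$. Running times count arithmetic operations.

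\subsection{Observation Model}
The unknown signals are fixed unit vectors $\bbeta_1,\dots,\bbeta_N\in\real^d$, each with at most $s$ non-zero entries. For every $t\in[N]$ the observer receives $\bX_t\in\real^{n\times d}$ and
\begin{equation}\label{eq:model}
\by_t=f(\bX_t\bbeta_t+\be_t).
\end{equation}
The entries of the $\bX_t$ are $\mathcal N(0,1)$, those of the $\be_t$ are $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and all are independent. The function $f$ acts entrywise. It is the identity in \emph{standard} compressed sensing and the sign function in \emph{one-bit} compressed sensing.

\begin{definition}[Risk]
The risk of estimates $\hat\bbeta_1,\dots,\hat\bbeta_N$ computed from $(\bX_t,\by_t)_{t\in[N]}$ is $\avg_t\E\|\hat\bbeta_t-\bbeta_t\|^2$.
\end{definition}

\subsection{Problem Setting}
An adversary chooses a graph $G$ and then signals whose supports are structured by $G$. Information flows along the chain
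\[
G\ \longrightarrow\ (\bbeta_t)_{t\in[N]}\ \longrightarrow\ (\bX_t,\by_t)_{t\in[N]}\ \longrightarrow\ (\hat\bbeta_t)_{t\in[N]}.
\]
We ask how large $n$ must be for the risk to be small. We do not ask for $G$, since even the exact supports need not determine it.

\subsection{Statistical Queries}
Our computational lower bound uses the model of \cite{FGRVX17}. Let $\pi$ be an unknown distribution on signals. Let $(\bX,\by)$ be generated by \eqref{eq:model} from one draw $\bbeta\sim\pi$. A query is a function $\phi(\bX,\by)\in[0,1]$. If $\alpha$ is its mean, the oracle $\mathrm{VSTAT}(N)$ may answer with any number within
\[
\max\big\{1/N,\ \sqrt{\alpha(1-\alpha)/N}\big\}
\]
of $\alpha$. This is the accuracy of an average over $N$ independent signals. A \emph{statistical query learner} makes adaptive queries and then outputs a decoder, which is any map from $(\bX,\by)$ to $\real^d$. Its risk is the mean squared error of that decoder on a fresh draw from $\pi$.

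\section{Weighted Graph Model (WGM)}\label{sec:wgm}

Let $G$ be a graph on $[d]$ with non-negative integer edge weights. It has \emph{weight-degree} at most $\rho\ge1$ if no vertex meets more than $\rho$ edges of the same weight. In an unweighted graph all weights are $1$, and the weight-degree is the maximum degree.

\begin{definition}[\cite{HIS15}]
A signal belongs to the $(G,s,g,B)$-WGM if its support is contained in a forest of $G$ with $s$ vertices, $g$ components and total edge weight at most $B$.
\end{definition}

The complexity of the model is measured by
\[
H(g,B)=s\log(2\rho)+s\log\Big(2+\frac Bs\Big)+g\log\frac{2d}{g}.
\]
The following benchmark is stated in our scaling of $\bX$.

\begin{theorem}[Known Graph \cite{HIS15}]\label{thm:his}
Let $\bbeta$ belong to the $(G,s,g,B)$-WGM, and let $\bX$ be Gaussian with $n\ge C_\delta H(g,B)$ rows. There is an algorithm that, given the model, $\bX$ and $\by=\bX\bbeta+\be$, returns with probability at least $1-\delta$ an estimate with $\|\hat\bbeta-\bbeta\|\le C\|\be\|/\sqrt n$. Its running time is polynomial in the input size and in the logarithm of the signal-to-noise ratio.
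\end{theorem}

\section{Main Results}\label{sec:results}

\subsection{Results for Polynomial-Time Recovery}

Our main theorem says that an algorithm which is told nothing about the structure competes with the bound $H$ of every weighted graph at once.

\begin{theorem}[Unknown Graph, Standard and One-bit Compressed Sensing]\label{thm:main}
Let $\gamma\in(0,1]$ and $N\ge C(d/s)^{2+\gamma}\log(2d)$. There is an algorithm that receives only $s$, $\gamma$ and $(\bX_t,\sign\by_t)_{t\in[N]}$, runs in time polynomial in $N,n,d$, and has the following property. Let $G$ be any weighted graph of weight-degree at most $\rho$, and let each $\bbeta_t$ be a unit vector in the $(G,s,g_t,B_t)$-WGM. Then, for all $n\ge1$ and $\sigma\ge0$,
\[
\avg_t\E\|\hat\bbeta_t-\bbeta_t\|^2\le\frac{C(1+\sigma^2)}{\gamma\,n}\,\avg_tH(g_t,B_t).
\]
\end{theorem}

If the signals share $g$ and $B$, then $n=O((1+\sigma^2)H(g,B)/(\gamma\epsilon^2))$ gives risk $\epsilon^2$. A sparse signal that ignores the graph is covered by $g_t=s$ and $B_t=0$, so outliers are allowed.

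For linear measurements, we also obtain the stronger guarantee of Theorem~\ref{thm:his} for most signals, provided that no non-zero entry is very small.

\begin{corollary}[Standard Compressed Sensing, Stable Recovery]\label{cor:stable}
Fix $\gamma,\delta,\tau\in(0,1]$, let $N$ be as in Theorem~\ref{thm:main}, and let $0<\sigma\le1$. Suppose that every $\bbeta_t$ is a unit vector in the $(G,s,g,B)$-WGM whose non-zero entries have magnitude at least $\tau/\sqrt s$. Suppose that $s$ and $H(g,B)$ are known but $G$ is not. Then $n\ge C_{\gamma,\delta,\tau}H(g,B)$ linear measurements per signal suffice to compute estimates with
\[
\|\hat\bbeta_t-\bbeta_t\|\le C\|\be_t\|/\sqrt n
\]
for all but an expected fraction $\delta$ of the signals. The running time is polynomial in $N,n,d$ and in the logarithms of the signal-to-noise ratios.
\end{corollary}

\subsection{Information Theoretic Limits}

Let $\calF$ be the set of $N$-tuples of unit vectors that all belong to the $(G,s,g,s-g)$-WGM of some unweighted graph $G$ of maximum degree at most $\rho$. Put
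\[
\calH_N=s\log\rho+g\log\frac dg+\min\Big\{s,\frac{d\rho}{N}\Big\}\log\frac ds.
\]

\begin{theorem}[Sample Complexity for Every Number of Signals]\label{thm:it}
Let $1\le g\le s\le\sqrt d$, $2\le\rho\le\sqrt d$ and $N\ge1$ be integers.
\begin{enumerate}
\item Some estimator that uses only the signs of the measurements has risk at most $C(1+\sigma^2)\calH_N/n$ on all of $\calF$.
\item Every estimator with risk at most $\frac1{200}$ on all of $\calF$ needs $n\ge c(1+\sigma^2)\calH_N$ in one-bit compressed sensing. In standard compressed sensing with $\sigma>0$, it needs $n\ge c\,\calH_N/\log(1+\sigma^{-2})$.
\end{enumerate}
\end{theorem}

At risk $\frac1{200}$ the two parts match up to an absolute constant, for all $\sigma$ in the one-bit setting and for $\sigma\ge1$ in the standard setting. The last term of $\calH_N$ is thus the price of not knowing the graph. It is absorbed by the first term once $N\ge\rho(d/s)\log d$.

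The case $N=1$ also shows why one matrix cannot serve all signals. With a shared matrix and $\sigma=0$, the signs from $N$ copies of a signal reveal no more than those from one copy. Then $\Omega(s\log\frac ds)$ one-bit measurements are needed for every $N$.

\subsection{Limits for Statistical Query Algorithms}

\begin{theorem}[One-bit Compressed Sensing, Statistical Queries]\label{thm:sq}
Fix $\gamma\in(0,\frac12)$ and $A\ge1$. There are $c,d_0>0$, depending only on $\gamma$ and $A$, for which the following holds. Let $d\ge d_0$, $\sigma\ge0$ and
\[
s\le d^{1/2-\gamma},\qquad 1\le N\le(d/s)^{2-\gamma},\qquad n\le c(1+\sigma^2)s\log d.
\]
Consider any learner for one-bit measurements that makes at most $d^A$ queries to $\mathrm{VSTAT}(N)$. Then there are a graph of maximum degree at most $24/\gamma$, a distribution on unit vectors supported on $s$-vertex paths of that graph, and valid oracle answers for which the learner has risk at least $\frac18$.
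\end{theorem}

Here $H=O_\gamma(s+\log d)$. The algorithm of Theorem~\ref{thm:main} is itself a statistical query learner (Section~\ref{sec:error}), so the exponent $2$ is sharp for this class. A learner with direct access to samples needs only the number of signals given by Theorem~\ref{thm:it}. Indeed, it can store $N-1$ observations, insert the fresh one at a random position, and run the joint estimator.

\section{Specific Examples}\label{sec:examples}

In this section $\gamma$ and the target risk are fixed, $\sigma\le1$, and $N$ is as in Theorem~\ref{thm:main}. Each bound is attained in polynomial time, from linear or one-bit measurements, by the same algorithm.

\subsection{Tree-structured sparsity with an unknown tree}
\begin{corollary}\label{cor:tree}
If every support lies in an $s$-node rooted subtree of one unknown binary tree on $[d]$, then $n=O(s+\log d)$ suffices.
\end{corollary}

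\subsection{Block sparsity with unknown blocks}
\begin{corollary}\label{cor:block}
Let $[d]$ be partitioned in an unknown way into blocks of size $\ell$. If every support lies in $k$ blocks, then $n=O(k\ell+k\log\frac d{k\ell})$ suffices.
\end{corollary}

\subsection{Clusters on a scrambled grid, with outliers}
\begin{corollary}\label{cor:grid}
Let $[d]$ be the pixels of a grid, listed in an unknown order. Suppose that a fraction $\delta$ of the signals are arbitrary $s$-sparse unit vectors, and that each of the others lies on $g$ connected clusters of total size $s$. Then $n=O(s+g\log\frac dg+\delta s\log\frac ds)$ suffices.
\end{corollary}

\section{Proof of Main Results}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item We turn $G$ into a metric with small balls, in which each support has few long gaps.
\item We construct bounded statistics whose means vanish outside the support.
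\item For each gap length, we learn a graph of small degree in which the supports have few components.
\item We combine these graphs and decode each signal with one Steiner tree computation.
\end{enumerate}
Sections~\ref{sec:ensembles} and~\ref{sec:sq} then prove Theorems~\ref{thm:it} and~\ref{thm:sq}. Until then, we write
\[
H_t=H(g_t,B_t),\qquad \bar H=\avg_tH_t,\qquad L=\log\frac{2d}s,\qquad J=\lceil\gamma L/10\rceil.
\]
Note that $1\le J\le L$, $g_tL\le H_t$ and $s\le H_t$.

\subsection{Gaps in a Support}

\begin{lemma}\label{lem:order}
There is a metric $\dist$ on $[d]$, possibly taking the value $\infty$, with two properties.
\begin{enumerate}
\item Each vertex has at most $2^j$ other vertices within distance $j$.
\item Every $V\subseteq\supp\bbeta_t$ can be ordered so that $\sum_{j=1}^Jk(j)\le5H_t$. Here $k(j)$ counts the elements that come first or are at distance more than $j$ from their predecessor.
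\end{enumerate}
\end{lemma}

\begin{proof}
Give an edge of weight $w$ the length $\log(2\rho)+2\log(w+2)$, and let $\dist$ be the shortest path distance. The sum of $2^{-\text{length}}$ over the edges at a vertex is at most $\frac12\sum_{w\ge0}(w+2)^{-2}\le\frac12$. The same sum over all non-empty walks from that vertex is therefore at most $1$. This proves the first claim.

By concavity of the logarithm, the forest containing $\supp\bbeta_t$ has length at most $2H_t$. Order $V$ by a depth-first traversal of its $g_t$ trees. Each edge is traversed twice, so the distances between consecutive elements in a common tree add up to at most $4H_t$. A distance $x$ exceeds at most $x$ positive integers. Hence $\sum_{j\le J}k(j)\le g_tJ+4H_t\le5H_t$.
\end{proof}

\subsection{Statistics of a Single Signal}

We drop the index $t$ for the moment. Given $m$ rows $x_1,\dots,x_m$ of $\bX$ and the signs $y_1,\dots,y_m$ of the corresponding measurements, put
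\[
z=\frac1{\sqrt m}\sum_{i=1}^my_ix_i,\qquad \lambda=\sqrt{\frac2{\pi(1+\sigma^2)}},\qquad \mu=\lambda\sqrt m\,\bbeta.
\]

\begin{lemma}\label{lem:proxy}
We can write $z=\mu+\xi+\zeta\bbeta$, where $\xi\sim\mathcal N(0,I_d)$, $\E\zeta=0$ and $\E\zeta^2\le2$. The variables $\xi$ and $\zeta$ need not be independent. Also, $\Var z_v\le1$ for every $v$.
\end{lemma}

\begin{proof}
Let $w_i$ be fresh standard normal variables, and set $x_i'=x_i+(w_i-\langle x_i,\bbeta\rangle)\bbeta$. Then $x_i'$ is standard Gaussian and independent of $y_i$. Hence $\xi=m^{-1/2}\sum_iy_ix_i'$ is standard Gaussian. We have $z-\xi=m^{-1/2}\sum_iy_i(\langle x_i,\bbeta\rangle-w_i)\bbeta$. The scalar summands are independent, with mean $\lambda$ and second moment $2$. The last claim follows from $\E(y_ix_{iv})^2=1$.
\end{proof}

If $n<7$, the zero estimate satisfies Theorem~\ref{thm:main}. Otherwise, let $m=\lfloor n/7\rfloor$ and form seven independent copies $z^{(1)},\dots,z^{(7)}$. With $\varphi(x)=\max\{-1,\min\{x,1\}\}$, define
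\[
a_v=\varphi(z^{(1)}_v)\varphi(z^{(2)}_v),\qquad a'_v=\varphi(z^{(3)}_v)\varphi(z^{(4)}_v),\qquad a''_v=\varphi(z^{(5)}_v)\varphi(z^{(6)}_v).
\]
Their common mean is $p_v=(\E\varphi(z_v))^2\in[0,1]$. Write $p(U)=\sum_{u\in U}p_u$. We call $V=\{v:|\mu_v|\ge4\}$ the \emph{visible set}. The other coordinates carry little energy:
\begin{equation}\label{eq:invisible}
\|\mu_{V^c}\|^2\le16s.
\end{equation}

\begin{lemma}\label{lem:markers}
We have $p([d])\le s$, and $p_v\ge\frac12$ for $v\in V$. Moreover, let $D\ge1$ and $R=6\sqrt D$, and put $q(U)=\prob(\sum_{u\in U}a''_u\le2R)$.
\begin{enumerate}
\item If $|U|\le D$ and $p(U)\le R$, then $q(U)\ge\frac12$.
\item If $u_1,\dots,u_k$ are distinct and $k\le D$, then $\sum_{i=1}^kp_{u_i}\,q(\{u_1,\dots,u_{i-1}\})\le6R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside the support, $z_v=\xi_v$ is symmetric, so $p_v=0$. For $v\in V$, Chebyshev's inequality gives $\varphi(z_v)=\sign\mu_v$ with probability at least $\frac89$. Thus $p_v\ge(\frac79)^2\ge\frac12$.

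Let $\tilde a_u=\varphi(\mu_u+\xi^{(5)}_u)\varphi(\mu_u+\xi^{(6)}_u)$. These variables are independent over $u$ and bounded by $1$. Since $\varphi$ is $1$-Lipschitz,
\[
\sum_{u\in U}|a''_u-\tilde a_u|\le(|\zeta^{(5)}|+|\zeta^{(6)}|)\sqrt{|U|}.
\]
The standard deviation of $\sum_{u\in U}a''_u$ is therefore at most $(1+2\sqrt2)\sqrt{|U|}\le4\sqrt D$. Claim 1 follows from Chebyshev's inequality, as $16D/R^2<\frac12$. The same inequality gives $q(U)\le2R^2/p(U)^2$ when $p(U)\ge4R$.

For claim 2, let $P_i=p(\{u_1,\dots,u_i\})$. The terms with $P_{i-1}<4R$ add up to at most $4R+1$. For the other terms we have $P_i\le2P_{i-1}$, so each is at most
\[
2R^2\,\frac{P_i-P_{i-1}}{P_{i-1}^2}\le4R^2\Big(\frac1{P_{i-1}}-\frac1{P_i}\Big).
\]
These bounds telescope to at most $R$. The total is at most $5R+1\le6R$.
\end{proof}

We now restore the index $t$. We order each visible set $V_t$ as in Lemma~\ref{lem:order}, and write $k_t(j)$ for the resulting counts.

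\subsection{Learning a Graph}\label{sec:learn}

Joining all pairs of coordinates that often appear together does not work. A vertex may have $s$ such partners, and degree $s$ leads to $s\log s$ measurements. We instead add edges one at a time. A signal is ignored at a vertex $v$ as soon as it appears to contain many of the neighbors already chosen for $v$. This can be tested through a sum over those neighbors, even when none of them can be detected individually.

For each level $j\in[J]$, set
\[
\theta=4^{-j},\qquad D=64^j,\qquad R=6\cdot8^j,
\]
and define
\[
\hat p_v=\avg_ta_{t,v},\qquad \hat W(v,u,U)=\avg_t\,a_{t,v}\,a'_{t,u}\,\mathbf 1\Big\{\sum_{w\in U}a''_{t,w}\le2R\Big\}.
\]

\paragraph{Procedure at level $j$.} Start from the directed graph on $[d]$ with no arcs. Let $U_v$ be the current set of out-neighbors of $v$. Call a vertex \emph{saturated} if it meets $D$ arcs, counting both directions. As long as there are distinct unsaturated $v,u$ with $u\notin U_v$ and
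\begin{equation}\label{eq:rule}
\hat W(v,u,U_v)\ge\theta\,(\hat p_v+\hat p_u+3s/d),
\end{equation}
add the arc $v\to u$. At the end, let $\hat G_j$ be the undirected graph that joins two vertices if there is an arc between them or if they have a common out-neighbor.

\medskip
Whatever the data are, $\hat G_j$ has maximum degree at most $D+D(D-1)=2^{12j}$. Fewer than $d^2$ arcs are added, so the procedure takes polynomial time.

For fixed arguments, the independence of $a,a',a''$ shows that the two statistics have means
\[
\bar p_v=\avg_tp_{t,v},\qquad W(v,u,U)=\avg_t\,p_{t,v}\,p_{t,u}\,q_t(U).
\]
Note that $\sum_v\bar p_v\le s$. Let $\mathcal E$ be the event that, at every level, all $\hat p_v$ and all $\hat W(v,u,U)$ with $|U|\le D$ are within $\theta s/d$ of their means. Each statistic is an average of $N$ independent variables in $[-1,1]$. Hoeffding's inequality and a union bound give
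\begin{equation}\label{eq:event}
\prob(\mathcal E^c)\le2J(2d)^{64^J+2}\exp\Big(-\frac{Ns^2}{2\cdot16^Jd^2}\Big)\le\frac1d.
\end{equation}
The last step uses $64^J16^J=2^{10J}\le2^{11}(d/s)^\gamma$ and the assumption on $N$. Since $\mathcal E$ covers all sets $U$, it covers those chosen by the procedure.

\begin{lemma}\label{lem:components}
Let $\nu_t(j)$ be the number of components of the subgraph of $\hat G_j$ induced by $V_t$. On $\mathcal E$,
\[
\avg_t\nu_t(j)\le\avg_tk_t(j)+209\,s\,2^{-j}.
\]
\end{lemma}

\begin{proof}
On $\mathcal E$, a pair that passes \eqref{eq:rule} has $W\ge\theta(\bar p_v+\bar p_u)$. A pair that fails it has $W\le\theta(\bar p_v+\bar p_u+6s/d)$.

We first bound the final set $Z$ of saturated vertices. Sum $W$ over all arcs, each evaluated when it was added. By claim 2 of Lemma~\ref{lem:markers}, the arcs leaving $v$ contribute at most $6R\bar p_v$. Hence
\[
\theta D\sum_{v\in Z}\bar p_v\le\sum_{v\to u}\theta(\bar p_v+\bar p_u)\le6Rs.
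\]
Since $p_{t,v}\ge\frac12$ on $V_t$, we get $\avg_t|V_t\cap Z|\le12Rs/(\theta D)=72s2^{-j}$.

From here on, $U_v$ is the final set of out-neighbors. Represent each component by its first vertex $v$ in the order of $V_t$. Let $u$ be the predecessor of $v$ in that order, if there is one. At least one of four cases occurs.

\emph{Case 1: $v$ has no predecessor, or $\dist(u,v)>j$.} There are at most $k_t(j)$ such representatives.

\emph{Case 2: $u$ or $v$ is saturated.} There are at most $2|V_t\cap Z|$ such representatives, which is at most $144s2^{-j}$ on average.

\emph{Case 3: $p_t(U_v)>R$.} Different representatives are not adjacent in $\hat G_j$, so their sets $U_v$ are disjoint. Since $p_t([d])\le s$, there are at most $s/R\le s2^{-j}$ of them.

\emph{Case 4: none of the above.} We have $u\notin U_v$, because otherwise $u$ would be an earlier vertex of the same component. So $(v,u)$ lies in the set $\mathcal P$ of ordered pairs of distinct unsaturated vertices with $\dist(u,v)\le j$ and $u\notin U_v$. The set $\mathcal P$ does not depend on $t$. All its pairs fail \eqref{eq:rule}, since the procedure has stopped. In the present case, Lemma~\ref{lem:markers} gives $p_{t,v}\,p_{t,u}\,q_t(U_v)\ge\frac18$. The average number of such representatives is therefore at most
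\[
8\sum_{(v,u)\in\mathcal P}W(v,u,U_v)\le8\theta\sum_{(v,u)\in\mathcal P}\Big(\bar p_v+\bar p_u+\frac{6s}d\Big)\le8\theta\cdot2^j\cdot8s=64s2^{-j},
\]
where we used claim 1 of Lemma~\ref{lem:order}. Adding the four cases proves the lemma.
\end{proof}

We combine the levels into one graph $\hat G$ on $[d]\cup\{0\}$. An edge of $\bigcup_j\hat G_j$ has cost $15j$, where $j$ is the least level containing it. The new vertex $0$, called the root, is joined to every $v\in[d]$ at cost $L$. Let $K_t$ be the least cost of a tree of $\hat G$ with vertex set $V_t\cup\{0\}$.

\begin{lemma}\label{lem:cost}
$\E\avg_tK_t\le C\bar H/\gamma$.
\end{lemma}

\begin{proof}
Build a forest on $V_t$ by going through the levels in increasing order and adding every edge that closes no cycle. Put $\nu_t(0)=|V_t|\le s$. After level $j-1$ the forest has at most $\nu_t(j-1)$ components. So at most that many edges of level $j$ or higher are added. Finally, join each remaining component to the root. This gives
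\[
K_t\le15\sum_{j=0}^{J-1}\nu_t(j)+L\,\nu_t(J).
\]
Since $k_t(j)$ is non-increasing, Lemma~\ref{lem:order} gives $k_t(J)\le5H_t/J$. On $\mathcal E$, Lemma~\ref{lem:components} and $2^{-J}\le1/J$ then yield
\[
\avg_tK_t\le15(5\bar H+210s)+\frac LJ(5\bar H+209s)\le\frac{C\bar H}\gamma.
\]
We always have $K_t\le sL$. By \eqref{eq:event}, the event $\mathcal E^c$ contributes at most $sL/d\le s$.
\end{proof}

\subsection{Bound on the Inference Error}\label{sec:error}

A \emph{rooted tree} is a tree of $\hat G$ that contains $0$. In subscripts we identify it with its set of non-root vertices. The degree bounds on the $\hat G_j$ limit how much noise such a tree can collect.

\begin{lemma}\label{lem:noise}
Fix $\hat G$ and let $\xi\sim\mathcal N(0,I_d)$. Let $\Xi$ be the maximum of $\frac14\|\xi_T\|^2-\cost(T)$ over rooted trees $T$. Then $\Xi\ge0$ and $\E\Xi\le3s$.
\end{lemma}

\begin{proof}
The tree $\{0\}$ shows that $\Xi\ge0$. Give each edge the value $\sqrt2\cdot2^{-\cost}$, and give each tree the product of the values of its edges. A rooted tree has one edge per non-root vertex, and $\E2^{\xi_v^2/4}\le\sqrt2$. So $\E2^\Xi$ is at most the total value of all rooted trees.

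The values of the non-root edges at a vertex add up to at most $\sqrt2\sum_{j\ge1}2^{12j-15j}<1/e$. Let $Z_h$ be the maximum over $v\in[d]$ of the total value of the trees that avoid $0$, contain $v$, and have depth at most $h$ from $v$. Then $Z_0=1$. Splitting a tree at $v$ gives $Z_{h+1}\le\exp(Z_h/e)$, so $Z_h\le e$ for all $h$. Splitting at the root now gives
\[
\E2^\Xi\le(1+\sqrt2\,e\,2^{-L})^d\le e^{2s}.
\]
Jensen's inequality completes the proof.
\end{proof}

We use the following guarantee for the prize-collecting Steiner tree algorithm of \cite{GW95,JMP00}; see \cite[Theorem 4.1]{FFFP10}. Given non-negative edge costs and vertex penalties, write $\mathrm{pen}(T)$ for the total penalty of the vertices outside a tree $T$. The algorithm finds in polynomial time a tree $\hat T$ with
\begin{equation}\label{eq:pcst}
\cost(\hat T)+2\,\mathrm{pen}(\hat T)\le2\min_T\{\cost(T)+\mathrm{pen}(T)\}.
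\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix $t$, and write $z=z^{(7)}_t$, $\mu=\mu_t$ and $V=V_t$. The vector $z$ is independent of $\hat G$. Run the Steiner tree algorithm on $\hat G$ with all costs multiplied by $34$, with penalty $z_v^2$ at each $v\in[d]$, and with penalty $\|z\|^2+1$ at the root. Comparing with the tree $\{0\}$ in \eqref{eq:pcst} shows that the output $\hat T$ is rooted. We return $\hat\bbeta_t=z_{\hat T}/\|z_{\hat T}\|$, or zero if $z_{\hat T}=0$.

Now compare $\hat T$ with the tree that defines $K_t$. After cancelling the common penalties, \eqref{eq:pcst} becomes
\begin{equation}\label{eq:basic}
17\cost(\hat T)+\|z_{V\setminus\hat T}\|^2\le34K_t+\|z_{\hat T\setminus V}\|^2.
\end{equation}
Let $\eta=z-\mu$ and $Y=8\Xi+2\zeta^2$. By Lemmas~\ref{lem:proxy} and~\ref{lem:noise}, we have $\E Y\le28s$, and every rooted tree satisfies $\|\eta_T\|^2\le8\cost(T)+Y$. Together with \eqref{eq:invisible}, this gives $\|z_{\hat T\setminus V}\|^2\le32s+16\cost(\hat T)+2Y$. Substituting in \eqref{eq:basic},
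\[
\cost(\hat T)+\|z_{V\setminus\hat T}\|^2\le34K_t+32s+2Y.
\]
We also have $\|\eta_V\|^2\le8K_t+Y$. Therefore
\[
\|z_{\hat T}-\mu\|^2\le\|\eta_{\hat T}\|^2+\|\mu_{V^c}\|^2+2\|z_{V\setminus\hat T}\|^2+2\|\eta_V\|^2\le C(K_t+s+Y).
\]
Normalizing a vector at most doubles its distance from a unit vector, so
\[
\|\hat\bbeta_t-\bbeta_t\|^2\le\frac{4\|z_{\hat T}-\mu\|^2}{\lambda^2m}.
\]
Take expectations, average over $t$, and apply Lemma~\ref{lem:cost}. Since $\lambda^2m\ge cn/(1+\sigma^2)$, the theorem follows.\qed

\medskip
The construction of $\hat G$ sees the data only through polynomially many averages of bounded functions, each needed to accuracy $4^{-J}s/d$. The oracle $\mathrm{VSTAT}(N)$ provides this accuracy for $N$ as in the theorem. Replacing $\avg_t$ by expectation over $\pi$ throughout gives a statistical query learner with the same risk bound.

\subsubsection{Proof of Corollary~\ref{cor:stable}}

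Build $\hat G$ from half of the measurements of each signal. We may assume $m\ge16\pi s/\tau^2$, so that $V_t=\supp\bbeta_t$. Let $K=\lceil CH(g,B)/(\gamma\delta)\rceil$, which is at least $\max\{s,L\}$. By Lemma~\ref{lem:cost} and Markov's inequality, $K_t\le K$ for all but an expected fraction $\delta/2$ of the signals.

We convert $\hat G$ into an unweighted graph $G'$. The costs of the non-root edges at a vertex $v$ satisfy Kraft's inequality. So there is a binary tree with one leaf for each of these edges, at depth equal to its cost. Attach this tree at $v$, using new vertices, and join the two leaves that belong to each edge. Put $g'=\lfloor K/L\rfloor+1$ and $s'=s+2K+g'$. Finally, add a path through $[d]$ followed by $s'$ spare vertices. The graph $G'$ has maximum degree at most $4$, and it has $d'\le d2^{CL}+s'$ vertices.

If $K_t\le K$, then $\supp\bbeta_t$ lies in a forest of $G'$ with fewer than $g'$ components and at most $s+2K$ vertices, none of them spare. Adding paths of spare vertices shows that $\bbeta_t$, extended by zeros, belongs to the $(G',s',g',s'-g')$-WGM. We have $s'\le5K$, $g'\le2K/L$ and $\log(2d'/g')\le CL$. This model therefore has complexity $O(K)$. Extend the unused rows of $\bX_t$ by fresh Gaussian columns, which leaves their measurements unchanged. Then apply Theorem~\ref{thm:his} with failure probability $\delta/2$.\qed

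\subsection{Restricted Ensembles and Proof of Theorem~\ref{thm:it}}\label{sec:ensembles}

\subsubsection{Upper Bound}

Let $\mathbb M$ be the set of tuples $(S_1,\dots,S_N)$ of vertex sets of the forests allowed in $\calF$. There are at most $d^{d\rho}$ graphs. In each graph, a forest is specified by its roots, its depth-first shape and one neighbor index per edge. Hence
\[
|\mathbb M|\le\min\Big\{\binom ds^N,\ d^{d\rho}\Big[\binom dg(4\rho)^s\Big]^N\Big\}.
\]
Since $\log d\le2\log\frac ds$, this gives $\log|\mathbb M|\le CN\calH_N$.

Apply Lemma~\ref{lem:proxy} with $m=n$, and concatenate the $N$ resulting vectors as $z=\mu+\eta$. Let $\hat S\in\mathbb M$ maximize $\|z_{\hat S}\|$, and return $z_{\hat S}/(\lambda\sqrt n)$. If $S$ is the true tuple, then $\|z_{S\setminus\hat S}\|\le\|z_{\hat S\setminus S}\|=\|\eta_{\hat S\setminus S}\|$. It follows that $\|z_{\hat S}-\mu\|\le3\max_{T\in\mathbb M}\|\eta_T\|$. As in Lemma~\ref{lem:noise}, the bound $\E2^{\xi_v^2/4}\le\sqrt2$ gives $\E\max_T\|\xi_T\|^2\le4\log|\mathbb M|+2Ns$. Thus $\E\max_T\|\eta_T\|^2\le CN\calH_N$. Dividing by $N\lambda^2n$ proves part 1.

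\subsubsection{Bound on Mutual Information}

Let the signals be random unit vectors, independent of the matrices and the noise. The mutual information between the signals and the data is at most $Nn\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa=\tfrac12\log(1+\sigma^{-2})\ \ \text{(standard)},\qquad \kappa=\frac2{1+\sigma^2}\ \ \text{(one-bit)}.
\end{equation}
Indeed, each linear measurement is $\mathcal N(0,1+\sigma^2)$, and given the signals and matrices the measurements are independent with variance $\sigma^2$. Subadditivity of entropy gives the first value. For signs, data processing and the one-bit alphabet give $\min\{1,\frac12\log(1+\sigma^{-2})\}$, which is at most the second value.

Our ensembles are described by $K$ random symbols. Symbol $k$ owns a set $I_k\subseteq[N]$ of signals and a set $\Gamma_k\subseteq[d]$ of $q$ coordinates, and the rectangles $I_k\times\Gamma_k$ are disjoint. The symbol selects one coordinate of $\Gamma_k$ and a sign. Every signal in $I_k$ has the corresponding entry $\pm1/\sqrt r$ at that coordinate. Each signal consists of exactly $r$ such entries.

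\begin{lemma}\label{lem:fano}
Suppose that $|I_k|\ge Nr/(2K)$ for all $k$, and that the symbols have joint entropy at least $\frac12K\log(2q)$. If an estimator has risk at most $\frac1{200}$ on the ensemble, then $Nn\kappa\ge\frac14K\log(2q)$.
\end{lemma}

\begin{proof}
To estimate symbol $k$, average $(\hat\bbeta_t)_{\Gamma_k}$ over $t\in I_k$ and round to the nearest of the $2q$ possible vectors. These vectors are at distance at least $\sqrt{2/r}$ from each other. By convexity, a wrong symbol forces a squared error of at least $|I_k|/(2r)\ge N/(4K)$ on its rectangle. The average probability of a wrong symbol is therefore at most $\frac1{50}$. Let $h$ be the binary entropy function. By Fano's inequality and concavity, the entropy of the symbols given the data is at most
\[
K\big(h(\tfrac1{50})+\tfrac1{50}\log(2q)\big)\le\tfrac14K\log(2q).
\]
So the mutual information is at least $\frac14K\log(2q)$.
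\end{proof}

\subsubsection{Lower Bound}

Let $M=\lfloor d/s\rfloor\ge\rho$, and fix $s$ disjoint \emph{layers} of $M$ coordinates each. A \emph{template} is a choice of one coordinate in every layer, viewed as a path through the layers in order. Deleting $g-1$ of its edges gives a forest with $g$ components. We use three ensembles inside $\calF$.

\emph{The degree.} Keep $q=\lfloor\rho/2\rfloor$ coordinates in each layer, and join all kept coordinates of consecutive layers. Each signal independently chooses a uniform kept coordinate and sign in every layer. Here $r=s$ and $K=Ns$, so Lemma~\ref{lem:fano} gives $n\kappa\ge cs\log\rho$.

\emph{The components.} Let $G$ be a path on $[d]$, and fix $g$ disjoint sets of $q=\lfloor d/g\rfloor$ coordinates. Each signal independently chooses a uniform coordinate and sign in every set. These $g$ vertices can be grown into a forest with $s$ vertices and $g$ components. Here $r=g$ and $K=Ng$, so $n\kappa\ge cg\log\frac dg$.

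\emph{The unknown graph.} Let $P=\min\{N,\lfloor\rho/2\rfloor\lceil M/2\rceil\}$. Draw $P$ templates in at most $\lfloor\rho/2\rfloor$ independent groups, each of size at most $\lceil M/2\rceil$. Within a group, the templates are uniform subject to being disjoint. Their union is a graph of maximum degree at most $\rho$. Give the $Ps$ entries independent uniform signs, and use each signed template for at least $\lfloor N/P\rfloor$ signals. Here $r=s$, $q=M$ and $K=Ps$. Given the earlier symbols, each symbol is uniform on at least $M$ values, and $\log M\ge\frac12\log(2M)$. Lemma~\ref{lem:fano} gives
\[
n\kappa\ge\frac{Ps}{4N}\log(2M)\ge c\min\Big\{s,\frac{d\rho}N\Big\}\log\frac ds.
\]
Averaging the three bounds gives $n\kappa\ge c\calH_N$, which is part 2.\qed

\subsection{Proof of Theorem~\ref{thm:sq}}\label{sec:sq}

We keep the layers and templates of the last subsection. For a template $u\in[M]^s$, let $\bbeta^u$ equal $1/\sqrt s$ on $u$ and zero elsewhere. Draw $P=\lfloor M^{1-\gamma/4}\rfloor$ independent uniform templates. Let $G$ be their union, and let $\pi$ be uniform on the $P$ corresponding signals. We will show that the oracle can answer without looking at these templates.

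Fix an even integer $k\ge(8A+8)/\gamma$, and put
\[
c=\gamma2^{-k-2},\qquad b=\exp\Big(\frac n{s(1+\sigma^2)}\Big)\le d^{2c}.
\]
Constants $C_k$ depend only on $k$. For large $d$,
\begin{equation}\label{eq:params}
M\ge\sqrt d,\qquad s/M\le d^{-\gamma},\qquad s\,b^{2^{k+1}}\le M,\qquad b\le M^{\gamma/4}\le M/2.
\end{equation}
A given coordinate lies in more than $12/\gamma$ templates with probability at most $(P/M)^{12/\gamma}\le M^{-3}$. So $G$ has maximum degree at most $24/\gamma$ with probability at least $1-1/M$.

Under the reference law $\prob_0$, let $\bX$ be Gaussian and let $\by$ be an independent uniform sign vector. Let $\Lambda_u$ be the density, with respect to $\prob_0$, of the observation of $\bbeta^u$. Let $\bar\Lambda=\E_u\Lambda_u$, where $u$ is uniform on $[M]^s$.

\begin{lemma}\label{lem:likelihood}
If $u$ and $u'$ agree in exactly $r$ layers, then $\E_0\Lambda_u\Lambda_{u'}=\Psi(r)$ for a function with $0\le\Psi(r)\le b^r$. Moreover, $\prob_0(\bar\Lambda<\frac12)\le1/N$ for large $d$.
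\end{lemma}

\begin{proof}
Take templates $u^1,\dots,u^\ell$. Let $r$ be the number of layers in which at least two of them agree, and put $\varrho=r/(s(1+\sigma^2))$. Then $\E_0\prod_i\Lambda_{u^i}=(2^\ell\omega)^n$. Here $\omega$ is the probability that all $\langle x,\bbeta^{u^i}\rangle+e_i$ are positive, for one Gaussian row $x$ and independent noises $e_i$.

These $\ell$ Gaussian variables have pairwise correlations at most $\varrho$. By Slepian's inequality, $\omega$ does not decrease when all correlations are raised to $\varrho$. The variables are then independent given a common Gaussian factor. If $\psi\in[-1,1]$ is the conditional mean of one sign, then $\E\psi=0$ and $\E\psi^2=\frac2\pi\arcsin\varrho\le\varrho$. Thus $2^\ell\omega\le\E(1+\psi)^\ell\le1+2^\ell\varrho$, and
\begin{equation}\label{eq:joint}
\E_0\prod_{i=1}^\ell\Lambda_{u^i}\le b^{2^\ell r}.
\end{equation}
For $\ell=2$ the correlation is exactly $\varrho$, so $\Psi(r)=(1+\frac2\pi\arcsin\varrho)^n\le b^r$.

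Now let $u^1,\dots,u^k$ be independent and uniform. Then $\E_0(\bar\Lambda-1)^k$ is the mean of $\E_0\prod_i(\Lambda_{u^i}-1)$. This quantity vanishes if some $u^i$ is disjoint from all the others, because integrating out the columns of $\bX$ in $u^i$ turns $\Lambda_{u^i}$ into $1$. Otherwise it is at most $2^kb^{2^kr}$ in absolute value, by expanding the product and using \eqref{eq:joint}.

If no template is disjoint from the others, their intersection graph contains a forest with $k/2$ edges. Removing leaves one at a time shows that each fixed such forest occurs with probability at most $(s/M)^{k/2}$. Also, $\E b^{2^{k+1}r}\le(1+k^2b^{2^{k+1}}/M)^s\le e^{k^2}$ by \eqref{eq:params}. The Cauchy--Schwarz inequality gives
\[
\E_0(\bar\Lambda-1)^k\le C_k(s/M)^{k/4}\le C_kd^{-4}.
\]
Since $N\le d^2$, Markov's inequality proves the second claim.
\end{proof}

The moment bound in the next proof is a tensor power argument of the kind used in \cite{BBHLS21}.

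\begin{lemma}\label{lem:query}
Fix a query $\phi$, and let $\bar\alpha=\E_0[\phi\bar\Lambda]$. For large $d$, the number $\bar\alpha$ is a valid answer of $\mathrm{VSTAT}(N)$ except with probability $C_kd^{-A}/M$ over the templates.
\end{lemma}

\begin{proof}
Replacing $\phi$ by $1-\phi$ if necessary, assume $\bar\alpha\le\frac12$. Put $\alpha_0=\E_0\phi$ and $F(u)=\E_0[\phi\Lambda_u]$. The true mean $\alpha$ is the average of $F$ over the $P$ templates, and $\E_uF=\bar\alpha$. Applying the Cauchy--Schwarz inequality under $\prob_0^{\otimes k}$ and using $\E_0\phi^2\le\alpha_0$, we get
\[
\E_uF^k=\big\langle\phi^{\otimes k},\E_u\Lambda_u^{\otimes k}\big\rangle\le\alpha_0^{k/2}\big(\E_{u,u'}\Psi(r)^k\big)^{1/2}\le\alpha_0^{k/2}(1+b^k/M)^{s/2}\le2\alpha_0^{k/2}.
\]

Next we bound the variance of $F$. Let $h$ be a function on $[M]^s$ with mean $0$ and variance $1$. Write its orthogonal (Hoeffding) decomposition as $h=\sum_{\emptyset\ne S\subseteq[s]}h_S$, where $h_S$ depends only on the layers in $S$. Again by the Cauchy--Schwarz inequality,
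\[
(\E_uhF)^2\le\alpha_0\,\E_{u,u'}\,h(u)h(u')\Psi(r).
\]
Newton's forward difference formula gives $\Psi(r)=\sum_{I\subseteq[s]}\Delta^{|I|}\Psi(0)\,\mathbf 1\{u_I=u'_I\}$, and we have $|\Delta^j\Psi(0)|\le(1+b)^j\le(2b)^j$. Moreover,
\[
\E\,h(u)h(u')\mathbf 1\{u_I=u'_I\}=M^{-|I|}\sum_{\emptyset\ne S\subseteq I}\E h_S^2.
\]
Summing over $I$ and using \eqref{eq:params},
\[
\E\,h(u)h(u')\Psi(r)\le\sum_{S\ne\emptyset}\E h_S^2\,\Big(\frac{2b}M\Big)^{|S|}\Big(1+\frac{2b}M\Big)^s\le\frac{2e^2b}M\le\frac{2e^2}P.
\]
Maximizing over $h$ shows that $\Var F\le2e^2\alpha_0/P$.

Rosenthal's inequality for sums of independent centered variables now gives
\[
\E|P(\alpha-\bar\alpha)|^k\le C_k\big((P\Var F)^{k/2}+P\,\E|F-\bar\alpha|^k\big)\le C_kP\alpha_0^{k/2}.
\]
Hence $|\alpha-\bar\alpha|\le\frac15\sqrt{\alpha_0/N}$, except with probability
\[
C_kP(\sqrt N/P)^k\le C_kM^{1-k\gamma/4}\le C_kd^{-A}/M.
\]

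It remains to compare this deviation with the tolerance. Lemma~\ref{lem:likelihood} gives $\alpha_0\le2\bar\alpha+1/N$. If $\bar\alpha\le1/N$, the deviation is at most $1/N$. Otherwise it is at most $\sqrt{3\bar\alpha/(25N)}\le\bar\alpha/2$. In that case $\bar\alpha/2\le\alpha\le\frac34$, so $\alpha(1-\alpha)\ge\bar\alpha/8\ge3\bar\alpha/25$. The answer is valid in both cases.
\end{proof}

Let the oracle answer $\bar\alpha$ whenever that is valid, and the exact mean otherwise. Fix the random coins of the learner, and consider the run in which every answer is $\bar\alpha$. Its queries and its decoder do not depend on the templates. By Lemma~\ref{lem:query}, for large $d$ the following holds with probability at least $\frac34$: the actual run coincides with this one, and $G$ satisfies the degree bound.

Round the output of this decoder, in each layer, to the nearest of the $M$ possible vectors. Let $\delta(u)$ be the expected fraction of wrong layers when the signal is $\bbeta^u$. A wrong layer costs at least $1/(2s)$, so the mean squared error on $\bbeta^u$ is at least $\delta(u)/2$. Fano's inequality and \eqref{eq:kappa} give
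\[
\E_u\delta(u)\ge1-\frac{n\kappa+s}{s\log M}\ge1-4c-\frac1{\log M}\ge\frac12.
\]
The average of $\delta$ over the $P$ templates lies in $[0,1]$ and has this same mean. The event above therefore contributes at least $\frac12(\frac12-\frac14)=\frac18$ to the expected risk. After averaging over the coins, we can fix templates that satisfy the degree bound and give risk at least $\frac18$.\qed

\subsection{Sample Complexity for Specific Sparsity Structures}

Each of the three corollaries applies Theorem~\ref{thm:main} to an unweighted graph of bounded degree. For such a graph, $H(g,s-g)=O(s+g\log\frac dg)$.

\paragraph{Proof of Corollary~\ref{cor:tree}.} Take $G$ to be the tree and $g=1$.

\paragraph{Proof of Corollary~\ref{cor:block}.} Let $G$ consist of one path through each block, and take $s=k\ell$ and $g=k$. Then use $k\log\frac dk\le k\log\frac d{k\ell}+k\ell$.

\paragraph{Proof of Corollary~\ref{cor:grid}.} Take $G$ to be the grid. Use $g_t=s$ for the outliers and $g_t=g$ for the other signals.

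\section{Concluding Remarks}\label{sec:conclusion}

The savings of graph-structured sparsity do not require knowing the graph. Given polynomially many signals with independent Gaussian matrices, the signs of the measurements suffice to learn a substitute in polynomial time. At constant average error, the substitute meets the known-graph bound up to a constant factor. In the sparse, bounded-degree regime of Table~\ref{tab:main}, the number of signals needed grows roughly linearly in $d/s$ without computational limits, and roughly quadratically for statistical query algorithms.

Three questions remain. Theorem~\ref{thm:sq} concerns statistical queries and one-bit measurements, and we do not prove hardness for all polynomial-time algorithms. We do not know whether the lower bound on the magnitudes in Corollary~\ref{cor:stable} can be dropped at no cost. Finally, our one-bit bounds match at constant accuracy, and we have not determined the best dependence on the accuracy when the noise is small.

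\end{document}
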